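\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\ov}{\overline}
\newcommand{\bit}{\mathit{bit}}

\begin{document}

\title[Implicit Tree-Like Resolution]{Implicit Tree-Like Resolution:\\
A Direct Proof of Wang's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An implicit resolution refutation, in the sense of Wang, consists of a circuit
$\beta$ describing a tree-like resolution refutation and a resolution proof
$\alpha$ that the description is correct. Wang showed that this system is
p-equivalent to Extended Frege. We give a direct proof, for his encoding of
correctness, by explicit resolution derivations. It needs no reflection
principle, no bounded arithmetic and no proof that two copies of a circuit
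agree.

For the same encoding, the construction also shows that the system keeps its
strength when $\alpha$ is required to be tree-like.
\end{abstract}

\maketitle

\section{Introduction}

No propositional proof system is known to be strictly stronger than Extended
Frege. Whenever a method for building strong systems is proposed, it is
therefore natural to ask at what point the method reaches Extended Frege.

One such method is Kraj\'{\i}\v{c}ek's construction of implicit proofs
\cite{Kra}. In the system $[P,Q]$ a $Q$-proof of possibly exponential size is
presented by a circuit, and a $P$-proof certifies that the circuit presents a
correct proof. Wang \cite{Wang} studied the case where $P$ is resolution and
$Q$ is tree-like resolution, and called it implicit resolution. His main result
\cite[Theorem 4.4]{Wang}, conjectured by Kraj\'{\i}\v{c}ek, is that this system
is p-equivalent to Extended Resolution ($ER$), and hence to Extended Frege. We
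keep his terminology. Pudl\'ak and Thapen \cite{PT} and Fleming, Grosser,
Pitassi and Robere \cite{FGPR} use the same name for the system in which the
described refutation is dag-like, and prove that system p-equivalent to the
quantified calculus $G_1$.

Wang simulates $ER$ in three stages. First an $ER$-refutation of a set of
clauses $\Omega$ is turned into an $ER$-proof that the complete decision tree
refutes $\Omega$, by an appeal to known facts about truth definitions
\cite[Lemma 4.3]{Wang}. Then the whole circuit that checks the tree is copied,
with the extension variables of the new proof, into the circuit that describes
the tree. Finally an induction on circuits shows in resolution that the copy
agrees with the original \cite[Lemma 3.5]{Wang}. The opposite simulation rests
on short $ER$-proofs of the reflection principle for tree-like resolution.
Pudl\'ak and Thapen give a concise account of the same copying argument for
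narrow implicit proofs, and obtain the correctness proofs to which they apply
it from bounded arithmetic \cite[Lemmas 3.1 and 3.2]{PT}.

In this paper we show that these tools can all be dropped. The point is that
for the complete decision tree, resolution recovers $\Omega$ itself, written in
new variables, from the clauses denying that the tree is correct
(Lemma~\ref{l_recover}). The given $ER$-refutation can therefore be reused
directly. Its extension variables never refer to the checking circuit, so that
circuit need not be copied, and there are no two copies to compare. Passing
through the same four layers of checking gates in the other direction replaces
the reflection principle. This proves Wang's theorem
(Theorem~\ref{t_main}). The derivations are simple enough to be made tree-like
(Theorem~\ref{t_tree}). Wang's separate result that $[R,P]$ p-simulates
$[EF,P]$ for every $P$ \cite[Theorem 5.2]{Wang}, where $R$ is resolution and
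$EF$ is Extended Frege, is neither used nor reproved.

Three ideas are retained from \cite{Wang}. One is to store extension variables
as idle gates of the describing circuit. Another is the use of the complete
decision tree, which Wang traces to \cite[Lemma 4.1]{Kra}. The third is to let
$ER$ compute the path falsified by an assignment, as in the argument for which
he credits a referee. Our contribution is the derivations that connect these
ideas directly.

Section~\ref{s_pre} fixes notation. Section~\ref{s_corr} defines implicit
resolution and recovers $\Omega$ from the correctness clauses.
Section~\ref{s_main} proves the equivalence, and Section~\ref{s_tree} treats
the tree-like variant.

\section{Preliminaries}
\label{s_pre}

For a variable $p$ put $p^1:=p$ and $p^0:=\ov p$. A clause is a set of
literals, written as a disjunction, and $\Gamma(\Omega)$ is the set of
variables occurring in a set of clauses $\Omega$. The rules of resolution infer
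$A\lor B$ from $A\lor x$ and $B\lor\ov x$, and infer $A\lor B$ from $A$
(weakening). As in \cite{Wang}, they have no side conditions. An
$R$-refutation is a derivation of the empty clause by these rules. A derivation
is tree-like if each line is used as a premise at most once. Inferences remain
valid when literals are substituted for variables, and when a fixed literal is
added to every line.

One system p-simulates another if refutations in the second can be translated
in polynomial time into refutations of the same clauses in the first. Two
systems are p-equivalent if each p-simulates the other.

\begin{defi}
A \emph{gate} $e\equiv q_1\lor\dots\lor q_r$, where $e$ is a variable and
$q_1,\dots,q_r$ are literals ($r\geq0$), consists of
\[
\text{the \emph{long} clause }\ \ov e\lor q_1\lor\dots\lor q_r
\quad\text{and the \emph{short} clauses }\ e\lor\ov{q_1},\ \dots,\ e\lor\ov{q_r}.
\]
A constant gate $e\equiv b$, where $b\in\{0,1\}$, is the unit clause $e^b$.
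A \emph{circuit} is a union of gates that can be listed so that the variable
each gate defines occurs neither on its right side nor in an earlier gate.
These are its \emph{extension variables}, and its other variables are
\emph{free}. It is \emph{binary} if every gate has the form
$e\equiv q_1\lor q_2$.
\end{defi}

\begin{defi}
An \emph{$ER$-refutation} of $\Omega$ is an $R$-refutation of $\Omega\cup D$,
where $D$ is a binary circuit whose free variables lie in $\Gamma(\Omega)$ and
whose extension variables do not.
\end{defi}

The system $ER$ is p-equivalent to Extended Frege \cite{CR}, and we work only
with $ER$.

In the circuits we construct we use arbitrary gates, which are made binary in
the usual way. For $r\geq3$ split the gate into
$g\equiv q_1\lor\dots\lor q_{r-1}$ and $e\equiv g\lor q_r$ with $g$ new, and
repeat. For $r=1$ use $e\equiv q_1\lor q_1$. For a constant $b$ (the case $r=0$
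is the constant $0$) use $g\equiv v\lor\ov v$ and $e\equiv g^b\lor g^b$, where
$v$ is a free variable. Resolving on the new variables, and on $v$, gives each
original clause back by a tree-like derivation with $O(r+1)$ inferences.

\section{The Correctness Clauses}
\label{s_corr}

We recall the encoding of \cite[Section 4]{Wang}. Let $\Omega$ be a nonempty
set of clauses with variables among $p_1,\dots,p_n$, where $n\geq1$. Write
$|n|$ for the binary length of $n$ and $\bit(m,j)$ for the $m$-th bit of $j$.
Unless stated otherwise, $h,i,j\in\{1,\dots,n\}$, $k\in\{0,1\}$ and
$m\in\{1,\dots,|n|\}$.

Let $\beta$ be a circuit with free variables $x_0,\dots,x_n$, its inputs, and
with designated extension variables $y_1,\dots,y_{|n|}$, its outputs. It
describes a decision tree of depth $n$. A path is a string $z_1,\dots,z_n$. If
$\beta(0,\dots,0,1,z_1,\dots,z_{i-1})$ is the binary code of $j$, then the
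$i$-th literal of the clause at the end of the path is $p_j^{z_i}$. The tree
is correct if each such leaf clause contains a clause of $\Omega$.

The set $\C(\Omega,\beta)$ says that the path $z_1,\dots,z_n$ violates this
condition. Its variables are distinct from $p_1,\dots,p_n$, and it has four
parts.
\begin{enumerate}
\item[(a)] The circuit $\Lambda$, which for each $i$ has the $n+1$ gates
\[
(u_{i,0},\dots,u_{i,n})\equiv
(\underbrace{0,\dots,0}_{n-i+1},1,z_1,\dots,z_{i-1}).
\]
\item[(b)] For each $i$ a copy $\beta_i$ of $\beta$ with its own extension
variables, with inputs $u_{i,0},\dots,u_{i,n}$ and outputs
$w_{i,1},\dots,w_{i,|n|}$. We abbreviate by
\[
N_{i,j}:=\bigvee_m w_{i,m}^{1-\bit(m,j)}
\]
the disjunction saying that the output of $\beta_i$ is not $j$.
\item[(c)] The checking circuit $\Delta$, with the following gates for all
$i,j,k$ and $L\in\Omega$:
\[
s_{i,j,k}\equiv z_i^{1-k}\lor N_{i,j},\qquad
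l_{j,k}\equiv\bigvee_i\ov{s_{i,j,k}},
\]
\[
t_L\equiv\bigvee_{p_j^k\in L}\ov{l_{j,k}},\qquad
\delta\equiv\bigvee_{L\in\Omega}\ov{t_L}.
\]
Here $l_{j,k}$ says that the leaf clause contains $p_j^k$, and $t_L$ (called
$w(L)$ in \cite{Wang}) says that it does not contain all of $L$.
\item[(d)] The unit clause $\ov\delta$.
\end{enumerate}

\begin{defi}[Wang {\cite[Definition 4.1]{Wang}}]
\label{d_ires}
An \emph{implicit resolution refutation} of $\Omega$ is a tuple
$(n,\Omega,\alpha,\beta)$ in which $\beta$ is a binary circuit as above and
$\alpha$ is an $R$-refutation of $\C(\Omega,\beta)$.
\end{defi}

For $L\in\Omega$ let $\widehat L:=\bigvee_{p_j^k\in L}z_j^{1-k}$. This is $L$
with $\ov{z_j}$ substituted for each $p_j$. Let $T$ be the circuit with gates
\[
e_h\equiv x_0\lor\dots\lor x_{n-h}\lor\ov{x_{n-h+1}},\qquad
y_m\equiv\bigvee_{h:\ \bit(m,h)=1}\ov{e_h}.
\]
It outputs $j$ when the first $1$ of its input is $x_{n-j+1}$. So it describes
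the complete decision tree, which queries $p_1,\dots,p_n$ in order.

\begin{lem}
\label{l_recover}
Let $\beta\supseteq T$ be a circuit with the same inputs and outputs as $T$.
For each $L\in\Omega$ a resolution derivation of $\widehat L$ from
$\C(\Omega,\beta)$ can be constructed in polynomial time.
\end{lem}

\begin{proof}
In the copy $\beta_j$, unit clauses of $\Lambda$ give the inputs
$x_0,\dots,x_{n-j+1}$ the values $0,\dots,0,1$. These values falsify every
literal on the right side of $e_j$. They satisfy a literal on the right side of
every other $e_h$, namely $x_{n-j+1}$ if $h<j$ and $\ov{x_{n-h+1}}$ if $h>j$.
So in this copy we derive $\ov{e_j}$ by a long clause and the other $e_h$ by
short clauses. Next we derive $w_{j,m}$ by a short clause if $\bit(m,j)=1$, and
$\ov{w_{j,m}}$ by the long clause otherwise. These unit clauses are the
negations of the literals of $N_{j,j}$.

Now start from $\ov\delta$ and derive the following clauses in turn. Each
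disjunction ranges over the pairs $(j,k)$ with $p_j^k\in L$.
\begin{align*}
&t_L &&\text{by a short clause of }\delta,\\
&\textstyle\bigvee\ov{l_{j,k}} &&\text{by the long clause of }t_L,\\
&\textstyle\bigvee s_{j,j,k} &&\text{by a short clause of each }l_{j,k},\\
&\textstyle\bigvee(z_j^{1-k}\lor N_{j,j})
   &&\text{by the long clause of each }s_{j,j,k},\\
&\widehat L &&\text{by the unit clauses just derived.}\qedhere
\end{align*}
\end{proof}

\section{Equivalence with Extended Resolution}
\label{s_main}

\begin{thm}[Wang]
\label{t_main}
The system of Definition~\ref{d_ires} and $ER$ p-simulate each other.
\end{thm}

\begin{proof}
If $\Omega$ contains the empty clause, then it has a one-line $ER$-refutation,
and Lemma~\ref{l_recover} with $\beta=T$ gives an implicit one. So assume that
it does not.

\medskip\noindent\emph{From implicit resolution to $ER$.}
Let $(n,\Omega,\alpha,\beta)$ be given, and let
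$J:=\{j:p_j\in\Gamma(\Omega)\}$. To make $z_i$ equal to $\ov{p_j}$ whenever
$\beta_i$ outputs $j\in J$, we add the gates
\[
a_{i,j}\equiv N_{i,j}\lor p_j\quad(j\in J),\qquad
z_i\equiv\bigvee_{j\in J}\ov{a_{i,j}}
\]
to parts (a)--(c) of $\C(\Omega,\beta)$. The result $E$ is a circuit with free
variables $\Gamma(\Omega)$. Indeed, for $i=1,\dots,n$ in turn list the gates
for $u_{i,0},\dots,u_{i,n}$, then $\beta_i$, then the $a_{i,j}$, then $z_i$,
and list $\Delta$ at the end. It suffices to derive $\ov\delta$ from
$\Omega\cup E$, since appending $\alpha$ then gives an $ER$-refutation of
$\Omega$.

For all $i$, $k$ and $j\in J$ we first derive
\begin{equation}
\label{e_path}
z_i^{1-k}\lor N_{i,j}\lor p_j^{1-k}.
\end{equation}
For $k=0$, resolve the long clause of $a_{i,j}$ with the short clause
$z_i\lor a_{i,j}$. For $k=1$, note that each $h\in J\setminus\{j\}$ differs
from $j$ in some bit, so $a_{i,h}$ has a short clause $a_{i,h}\lor q$ with
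$q\in N_{i,j}$. Resolve the long clause of $z_i$ with these clauses and with
$a_{i,j}\lor\ov{p_j}$, and weaken.

From the clauses \eqref{e_path} derive in turn, for all $i$, $k$, $j\in J$ and
$L\in\Omega$,
\begin{align*}
&s_{i,j,k}\lor p_j^{1-k} &&\text{by the short clauses of }s_{i,j,k},\\
&\ov{l_{j,k}}\lor p_j^{1-k} &&\text{by the long clause of }l_{j,k},\\
&\textstyle\bigvee_{p_j^k\in L}\ov{l_{j,k}} &&\text{by the clause }L,\\
&t_L &&\text{by the short clauses of }t_L,\\
&\ov\delta &&\text{by the long clause of }\delta.
\end{align*}

\medskip\noindent\emph{From $ER$ to implicit resolution.}
Let $\pi$ be an $ER$-refutation of $\Omega$ with circuit $D$. We want to run
$\pi$ on the clauses $\widehat L$, with the gates of $D$ supplied by $\beta_n$.
The input of $\beta_n$ is $(0,1,z_1,\dots,z_{n-1})$. It lacks $z_n$, but its
first two bits provide both possible values of $z_n$.

Accordingly, for $b\in\{0,1\}$ let $D_b$ be a copy of $D$ with new extension
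variables and with $\ov{x_2},\dots,\ov{x_n},\ov{x_b}$ substituted for
$p_1,\dots,p_{n-1},p_n$. Put
\[
\beta:=T\cup D_0\cup D_1,
\]
with the inputs and outputs of $T$. The copy of $D_b$ inside $\beta_n$ is
$\sigma_b(D)$, where the substitution $\sigma_b$ renames the extension
variables of $D$ and satisfies
\[
\sigma_b(p_j^k)=u_{n,j+1}^{1-k}\quad(j<n),\qquad
\sigma_b(p_n^k)=u_{n,b}^{1-k}.
\]
Replace every line $K$ of $\pi$ by $\sigma_b(K)\lor z_n^{1-b}$. The inferences
remain valid and the last line becomes $z_n^{1-b}$. The new initial lines are
derived from $\C(\Omega,\beta)$ as follows.
\begin{itemize}
\item If $K\in D$, weaken the clause $\sigma_b(K)$ of $\beta_n$.
\item If $K\in\Omega$ and $p_n^{1-b}\in K$, weaken the unit clause
$u_{n,b}^b=\sigma_b(p_n^{1-b})$ of $\Lambda$.
\item If $K\in\Omega$ and $p_n^{1-b}\notin K$, derive $\widehat K$ by
Lemma~\ref{l_recover}. The variable $z_n$ can occur in it only as $z_n^{1-b}$.
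Turn each literal $z_j^{1-k}$ with $j<n$ into $u_{n,j+1}^{1-k}$ by resolving
with a clause of the gate $u_{n,j+1}\equiv z_j$, and weaken.
\end{itemize}
Taking $b=0$ and $b=1$ we obtain $z_n$ and $\ov{z_n}$. One more inference
completes an $R$-refutation $\alpha$ of $\C(\Omega,\beta)$.

Both translations, including the conversion to binary gates, take polynomial
time.
\end{proof}

\begin{rem}
We have taken $\Delta$ and $\Lambda$ as they are displayed in \cite{Wang}, with
wide gates and constants. The theorem also holds if they are made binary as in
Section~\ref{s_pre}. The second translation only needs their original clauses
to be derivable. In the first we make $E$ binary in the same way, with one
precaution against cycles. If $\Lambda$ obtains a constant from a gate
$g\equiv z_i\lor\ov{z_i}$, then $E$ defines $g$ from a variable of $\Omega$
instead. The three clauses of the old gate are weakenings of $g$ or of
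$z_i\lor\ov{z_i}$, and the latter is a resolvent of the two clauses of a spare
gate $g'\equiv z_i$.
\end{rem}

\section{Tree-Like Correctness Proofs}
\label{s_tree}

The proof of Wang's theorem is now complete. We close by observing that the
same construction allows tree-like resolution in both roles, as the described
system and as the system that proves correctness.

\begin{thm}
\label{t_tree}
The system of Definition~\ref{d_ires} remains p-equivalent to $ER$ when
$\alpha$ is required to be tree-like.
\end{thm}

\begin{proof}
Only the translation from $ER$ needs attention. Consider the derivation in
Lemma~\ref{l_recover}. Since $T$ has depth two, each unit clause for $w_{j,m}$
has a tree-like derivation with $O(n^2)$ inferences. The rest is a single chain
of inferences whose other premises are initial clauses or these units. So
$\widehat L$ has a tree-like derivation of polynomial size, which settles the
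case where $\Omega$ contains the empty clause. In the remaining case, if $\pi$
is tree-like, we attach a separate derivation to each of its initial lines, and
$\alpha$ is tree-like as well. The conversion to binary gates preserves this.

It remains to make $\pi$ tree-like, which is done by the well-known device of
naming its lines. Let these be $K_1,\dots,K_r$, with $K_r$ empty. We may assume
that they use only variables of $\Omega\cup D$, by substituting a variable of
$\Omega$ for any others. Add to $D$ the gates $c_h\equiv K_h$ for
$1\leq h\leq r$. Let $H_h$ be the clause $c_h\lor\bigvee_f\ov{c_f}$, where $f$
ranges over the indices of the premises of $K_h$, of which there are at most
two. The clause $K_h\lor\bigvee_f\ov{c_f}$ is either initial or follows in one
inference from the long clauses of the $c_f$. The short clauses of $c_h$, or a
weakening if $K_h$ is empty, turn it into $H_h$. This derivation is tree-like.

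Now start from the long clause $\ov{c_r}$. For $h=r,\dots,1$, resolve the
current clause with $H_h$ if it contains $\ov{c_h}$. After stage $h$ only
literals $\ov{c_f}$ with $f<h$ remain, so we end with the empty clause. Each
$H_h$ is used at most once. The refutation is therefore tree-like, and it is
constructed in polynomial time.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CR}
Stephen~A. Cook and Robert~A. Reckhow.
\newblock The relative efficiency of propositional proof systems.
\newblock {\em J. Symbolic Logic}, 44(1):36--50, 1979.

\bibitem{FGPR}
Noah Fleming, Stefan Grosser, Toniann Pitassi, and Robert Robere.
\newblock Provable reductions in TFNP.
\newblock arXiv:2606.27931, 2026.

\bibitem{Kra}
Jan Kraj\'{\i}\v{c}ek.
\newblock Implicit proofs.
\newblock {\em J. Symbolic Logic}, 69(2):387--397, 2004.

\bibitem{PT}
Pavel Pudl\'ak and Neil Thapen.
\newblock Quantified propositional calculi and narrow implicit proofs.
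\newblock arXiv:2606.10535, 2026.

\bibitem{Wang}
Zi~Chao Wang.
\newblock Implicit resolution.
\newblock {\em Log. Methods Comput. Sci.}, 9(4:7):1--10, 2013.
\newblock arXiv:1308.5608.

\end{thebibliography}

\end{document}
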